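\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Undecidability of Representation Guarantees\\ in Approval-Based Committee Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Justified representation, extended justified representation and the core each protect voters against a collection of \emph{deviations}. A deviation specifies a set of proposed candidates, the way a coalition approves them, and how large each part of the coalition has to be. These axioms are known to be satisfiable in every election, and we ask which other deviations can be protected in every election. We prove that no algorithm can answer this question, even for a single given deviation. The problem stays undecidable if the committee must also satisfy the core, core+, or any other axiom implied by core+. Moreover, the least coalition size at which a given deviation can always be protected cannot be computed to a prescribed precision. We also construct two deviations, each of which can be added to core+, but which cannot be protected together. Hence core+ can be strictly strengthened, and no satisfiable axiom implies all the others. The undecidability results build on the theorem of Bowen, Chapman, Lubotzky and Vidick that refuted the Aldous--Lyons conjecture.
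\end{abstract}

\section{Introduction}

Suppose that $n$ voters submit approval ballots and $k$ candidates are to be elected. Proportionality axioms describe the situations in which a group of voters may object to the outcome. Such an axiom should recognize as many reasonable objections as possible, but it should also be \emph{satisfiable}: every election should have a committee to which no recognized objection applies.

Aziz et al.\ \cite{JR} were guided by this trade-off when they introduced justified representation (JR) and extended justified representation (EJR). They showed that both axioms are satisfiable, that two natural strengthenings of JR are not, and they left the case of the core open. Since then, the boundary of satisfiability has been explored one axiom at a time \cite{PJR,FJR,BP,CE}. Recently, Becker, Greger and Peters \cite{BGP} proved that the core is always non-empty, and that a stronger axiom, core+, is satisfiable as well.

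It is natural to ask where this progression ends. The core lets a coalition propose a set $T$ of candidates if it has $|T|\cdot\frac nk$ members. For some proposals this threshold is higher than necessary, and a smaller coalition could be given the same right (Example~\ref{ex:discount}). One could therefore hope to determine the true price of each proposal, and perhaps to collect all of these prices in one strongest axiom.

In this paper, we show that neither goal can be achieved. We describe an objection by a finite object, which we call a \emph{deviation}. JR corresponds to one deviation, and EJR and the core correspond to families of deviations. Our main result is that \emph{it is undecidable whether a given deviation can be protected in all elections}. The same holds if we ask whether the deviation can be added to EJR, to the core, or to core+. The price of a deviation is always finite, but no algorithm approximates it to a prescribed precision. Consequently, a computer search for counterexamples has no computable stopping point, and, if ZFC is consistent, some representation guarantee is true but not provable in ZFC. We then show that core+ has two satisfiable strengthenings that contradict each other.

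These results concern guarantees that hold for all numbers of voters, candidates and seats. For a fixed election, all of our questions can be settled by exhaustive search. We also note that the deviations we construct are large and are designed for the purposes of the proof.

The proof turns a local property of graphs into a deviation that is slightly underpriced. If some graph has the property almost everywhere, we obtain an election in which protecting the deviation takes more than $k$ seats. The converse is harder, since it has to cover all elections. We start with a set of candidates that satisfies core+, repair the remaining objections one by one, and read off a graph from the repairs. Whenever this graph lacks the property at a vertex, some voters nearby have money left over. If this happens at a fixed fraction of the vertices, these savings pay for the discount. Telling the two cases apart is undecidable by a theorem of Bowen, Chapman, Lubotzky and Vidick \cite{AL1,AL2}, which is the only deep result that we use without proof.

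\section{Preliminaries}

An \emph{election} consists of a set $N$ of $n$ voters, a finite set $C$ of candidates, ballots $A_i\subseteq C$ for $i\in N$, and a positive integer $k\le |C|$. A \emph{committee} is a set of $k$ candidates. For $W\subseteq C$ we write $u_i(W)=|A_i\cap W|$, and $N_c$ denotes the set of voters who approve $c$. We measure groups of voters in seats: we set $\mu=k/n$ and call $\mu|S|$ the \emph{mass} of $S\subseteq N$. The electorate has mass $k$.

\subsection{The Core and Core+}

A committee $W$ is in the \emph{core} if there are no non-empty sets $S\subseteq N$ and $T\subseteq C$ such that $S$ has mass at least $|T|$ and $u_i(T)>u_i(W)$ for all $i\in S$. The core implies EJR, which implies JR \cite{JR}.

A \emph{certificate} for a set $W\subseteq C$ assigns to each voter $i$ a probability vector $x_i$ indexed by $\{0\}\cup(A_i\cap W)$. We call $x_{i0}$ her \emph{reserve} and $x_{ic}$ her \emph{payment} to $c$, and we require that
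\begin{itemize}
\item[(C1)] $x_{ic}\le x_{i0}$ for all $i\in N$ and $c\in A_i\cap W$;
\item[(C2)] $\mu\sum_{i\in N_c}x_{ic}\le 1$ for all $c\in W$;
\item[(C3)] $\mu\sum_{i\in N_c}x_{i0}<1$ for all $c\notin W$.
\end{itemize}
A committee satisfies \emph{core+} if and only if it has a certificate \cite[Theorem~3.2]{BGP}, and we take this as the definition. Core+ is satisfiable and implies the core \cite{BGP}. Note that (C1) gives $x_{i0}\ge 1/(u_i(W)+1)$. Also, a certificate for $W$ extends to every superset of $W$ by adding zero payments.

\subsection{Local Properties of Graphs}

A \emph{test} consists of a finite non-empty alphabet $\Sigma$, a finite set $\Lambda$ of words over $\Sigma\cup\Sigma^{-1}$, and a family $\mathcal A$ of subsets of $\Lambda$. Suppose that each letter of $\Sigma$ acts as a permutation of a finite non-empty set $\Omega$. An element of $\Omega$ \emph{passes} the test if the set of words in $\Lambda$ that fix it belongs to $\mathcal A$.

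\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick \cite{AL1,AL2}]\label{thm:AL}
There is an algorithm that, given a Turing machine $M$, outputs a test and a rational $\lambda_0\in(0,1]$ with the following properties. If $M$ halts, then for every $\eps>0$ there is an action in which at most an $\eps$ fraction of the elements fail. If $M$ does not halt, then in every action at least a $\lambda_0$ fraction of the elements fail.
\end{theorem}

This is the combination of Theorems~7.3 and~7.4 of \cite{AL1}, the second of which is proved in \cite{AL2}. A test is defined there as a probability distribution over finitely many checks of the above form. We have replaced it by the conjunction of the checks in its support, which preserves both properties.

We will need a version for undirected graphs. An \emph{$L$-graph} is a finite simple graph whose edges carry labels from $\{1,\dots,L\}$, so that edges sharing a vertex have different labels. For $r\ge1$, the \emph{$r$-view} of a vertex $v$ is the labelled graph, rooted at $v$, that consists of the vertices at distance at most $r$ from $v$ and the edges with an endpoint at distance less than $r$. The vertices at distance less than $r$ are called \emph{inner}. We identify isomorphic views. Given a set $\cH$ of $r$-views, a vertex is \emph{good} if its view belongs to $\cH$, and \emph{bad} otherwise. We say that $\cH$ has \emph{gap} $\lambda$ if in every $L$-graph at least a $\lambda$ fraction of the vertices are bad.

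\begin{lemma}\label{lem:graphs}
There is an algorithm that, given a Turing machine $M$, outputs integers $L,r\ge1$, a set $\cH$ of $r$-views of $L$-graphs, and a rational $\lambda\in(0,1]$ with the following properties. If $M$ halts, then for every $\eps>0$ there is a non-empty $L$-graph in which at most an $\eps$ fraction of the vertices are bad. If $M$ does not halt, then $\cH$ has gap $\lambda$.
\end{lemma}

\begin{proof}
Take the test from Theorem~\ref{thm:AL}, and use $L=3|\Sigma|$ labels, named $\alpha_s,\beta_s,\gamma_s$ for $s\in\Sigma$. Call a vertex of an $L$-graph a \emph{point} if its incident labels are exactly $\{\alpha_s,\gamma_s: s\in\Sigma\}$. For points $v,v'$, write $f_s(v)=v'$ if a walk with labels $\alpha_s,\beta_s,\gamma_s$ leads from $v$ to $v'$. Each $f_s$ is a partial injection on the set of points.

A point $v$ is \emph{accepting} if every word in $\Lambda$, applied letter by letter through the maps $f_s^{\pm1}$, is defined at $v$, and the set of words that fix $v$ belongs to $\mathcal A$. Declare a vertex good if it is an accepting point, or if it is not a point and has an accepting neighbour. If the words in $\Lambda$ have length at most $\ell$, this depends only on the $r$-view for $r=3\ell+2$. Let $\cH$ be the finite and computable set of views with a good root.

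Given an action on $\Omega$, join each $\omega\in\Omega$ to $s\omega$, for each $s\in\Sigma$, by a path with two new vertices and labels $\alpha_s,\beta_s,\gamma_s$. The points of this $L$-graph are the elements of $\Omega$. Each point has $2|\Sigma|$ neighbours, and each new vertex is adjacent to exactly one point. So the fraction of bad vertices equals the fraction of failing elements, which proves the first property.

Now suppose that $M$ does not halt, and let $\Omega$ be the set of points of any $L$-graph. Extend each $f_s$ to a permutation of $\Omega$. All accepting points pass the test, so at least $\lambda_0|\Omega|$ vertices are bad. At most $(L+1)|\Omega|$ vertices are good. Hence we can take $\lambda=\lambda_0/(L+2)$.
\end{proof}

\section{Deviations and Their Prices}

We can now say what it means to protect a coalition with a given structure.

\begin{definition}[Deviation]
A \emph{deviation} $P$ consists of a finite set $T$ of placeholders and a finite non-empty list of \emph{classes} $(B_t,b_t)$, where $\emptyset\ne B_t\subseteq T$ is a \emph{ballot} and $b_t>0$ is a rational \emph{size}. In a given election, $P$ \emph{blocks} a set $W\subseteq C$ if there are an injection $\iota:T\to C$ and pairwise disjoint groups $S_t\subseteq N$ of mass at least $b_t$ such that
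\[
\iota(B_t)\subseteq A_i\quad\text{and}\quad u_i(W)<|B_t|\qquad\text{for all $t$ and all $i\in S_t$.}
\]
We call $\iota$, together with the groups $S_t$, a \emph{blocking copy} of $P$.
\end{definition}

Every voter in a blocking copy strictly prefers $\iota(T)$ to $W$. If $P$ does not block $W$, then it does not block any superset of $W$.

JR forbids being blocked by the deviation with $T=\{c\}$ and the single class $(T,1)$. For EJR, we take for each $\ell\ge1$ the deviation with $|T|=\ell$ and the single class $(T,\ell)$. The core corresponds to all deviations with $\sum_t b_t\ge|T|$.

\begin{definition}[Satisfiability and price]
A set of deviations is \emph{compatible} with an axiom $\cX$ if every election has a committee that satisfies $\cX$ and is blocked by none of them. It is \emph{satisfiable} if it is compatible with the empty axiom. Let $\alpha P$ be obtained from $P$ by multiplying all sizes by a rational $\alpha>0$. The \emph{price} of $P$ is the infimum of $\alpha\sum_t b_t$ over all $\alpha$ for which $\alpha P$ is satisfiable.
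\end{definition}

Since the core is non-empty, the price is at most $|T|$. It can be smaller.

\begin{example}\label{ex:discount}
Let $T=\{a,c\}$, with classes $(\{a,c\},1)$ and $(\{a\},\frac12)$. Suppose that this deviation blocks a core+ committee. The voters of the second class have no representative, so $\iota(a)$ is not elected and their reserves equal $1$. The voters of the first class have reserves of at least $\frac12$. This contradicts (C3) for $\iota(a)$. Thus the price is at most $\frac32$, whereas the core charges $2$.
\end{example}

Our main results show that such discounts cannot be determined in general, and that they cannot all be granted at once.

\begin{theorem}\label{thm:main}
Let $\cX$ be any axiom implied by core+, such as the empty axiom, JR, EJR, the core, or core+ itself.
\begin{enumerate}
\item[(i)] It is undecidable whether a given deviation is compatible with $\cX$.
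\item[(ii)] It is undecidable whether a given finite set of deviations is compatible with $\cX$, even if all their ballots have at most five elements.
\item[(iii)] No algorithm, given a deviation and a rational $\theta>0$, computes the price of the deviation to within $\theta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:two}
There are deviations $P$ and $P'$ such that each of them is compatible with core+, but $\{P,P'\}$ is not satisfiable.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}, using Propositions~\ref{prop:pay}--\ref{prop:complete} below.

\section{Paying for Core+}\label{sec:pay}

To add a deviation to core+, we need to know whose money core+ leaves unspent. We use the harmonic entropy of Becker et al.\ \cite{BGP}. Lemma~\ref{lem:entropy} records basic properties of their function, and the first two parts of Proposition~\ref{prop:pay} adapt their existence argument to sets of variable size. The third part is the additional fact that we need. We give full proofs.

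For a probability vector $x$ with $d$ coordinates and an integer $\ell\ge0$, let
\[
h_\ell(x)=\max_{S\neq\emptyset}\frac{x(S)}{|S|+\ell},\qquad
F(x)=\sum_{\ell\ge0}\Big(\frac1{\ell+1}-h_\ell(x)\Big),
\]
where $S$ ranges over sets of coordinates and $x(S)=\sum_{j\in S}x_j$. Note that $h_0(x)$ is the largest coordinate of $x$, and that $\frac1{d+\ell}\le h_\ell(x)\le\frac1{1+\ell}$. Each $h_\ell$ is convex, symmetric, and unaffected by zero coordinates. Hence $F$ is continuous, concave, symmetric, and unaffected by zero coordinates.

\begin{lemma}\label{lem:entropy}
Let $x$ and $x'$ be probability vectors with $d$ and $d+1$ coordinates, such that $x'_j\le x_j$ for all $j\le d$. Then $F(x')\le F(x)+h_0(x)$. For every $x$ there is such a vector $x'=\Phi(x)$ that attains equality and has $x'_{d+1}\le h_0(x)$.
\end{lemma}

\begin{proof}
For every set $S$ of coordinates of $x$ we have $x'(S\cup\{d+1\})\ge x(S)$. Thus $h_\ell(x')\ge h_{\ell+1}(x)$, and the inequality follows by telescoping.

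For $\ell\ge1$, the number $\tau=h_\ell(x)$ satisfies $\sum_j(x_j-\tau)_+=\ell\tau$. Put $\rho=h_1(x)\le h_0(x)$. Then $\Phi(x)=(\min\{x_1,\rho\},\dots,\min\{x_d,\rho\},\rho)$ is a probability vector. For $\ell\ge0$ and $\tau=h_{\ell+1}(x)\le\rho$ we get
\[
\sum_j(\Phi(x)_j-\tau)_+=(\ell+1)\tau-\rho+(\rho-\tau)=\ell\tau .
\]
Hence $h_\ell(\Phi(x))\le h_{\ell+1}(x)$ for all $\ell$, which gives equality.
\end{proof}

\begin{proposition}\label{prop:pay}
In every election there are a set $W_0\subseteq C$ and numbers $y_{ic}\ge0$, for $i\in N$ and $c\in A_i\cap W_0$, with the following properties.
\begin{enumerate}
\item[(i)] $W_0$ has a certificate.
\item[(ii)] $\sum_c y_{ic}\le1$ for all $i\in N$, and $\mu\sum_{i\in N_c}y_{ic}=1$ for all $c\in W_0$.
\item[(iii)] Let $D$ be a positive integer. If a candidate $z$ is approved by a group of mass at least $6D$ whose members have $u_i(W_0)<D$, then $z\in W_0$ and $y_{iz}\le\frac13$ for all $i\in N_z$.
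\end{enumerate}
\end{proposition}

\begin{proof}
Consider all sets $W\subseteq C$, together with probability vectors $x_i$ on $\{0\}\cup(A_i\cap W)$ that satisfy (C2). Choose a pair $(W_0,x)$ that maximizes
\[
\mu\sum_{i\in N}F(x_i)-|W| .
\]
Break ties first in favour of larger $|W|$, and then in favour of a larger sum of reserves. We call $c\in W_0$ \emph{underpaid} by a system of payments if (C2) is strict for $c$.

\emph{Part (i).} If $x_{ic}>x_{i0}$, swapping these two coordinates keeps the objective and (C2), and increases the reserves. So (C1) holds. Suppose that $c\notin W_0$ has $\sigma=\mu\sum_{i\in N_c}x_{i0}\ge1$. Add $c$, and give each $i\in N_c$ the vector $(1-\frac1\sigma)(x_i,0)+\frac1\sigma\Phi(x_i)$, where the new coordinate is her payment to $c$. By Lemma~\ref{lem:entropy}, (C2) still holds. By the same lemma and concavity, $\mu\sum_iF(x_i)$ grows by at least $1$. This contradicts the choice of $W_0$, so (C3) holds.

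\emph{Part (ii).} First, if $c$ is underpaid by $x$, then $x_{ic}=x_{i0}$ for all $i\in N_c$. Otherwise, move $x_i$ slightly towards the average of the vectors obtained by swapping coordinate $c$ with a largest coordinate. This preserves (C2), lowers $h_0(x_i)$, and does not raise any $h_\ell(x_i)$, contradicting optimality.

Now consider payments $y_{ic}\ge x_{ic}$ that satisfy (C2) and $\sum_c y_{ic}\le1$, together with levels $\rho_i\in[x_{i0},1]$ such that $y_{ic}\le\rho_i$, with equality whenever $c$ is underpaid by $y$. These pairs form a compact set. It is non-empty, as we can take $y_{ic}=x_{ic}$ and $\rho_i=x_{i0}$. Choose a pair that maximizes the sum of the payments.

Suppose that some $e\in W_0$ is underpaid by $y$. Every $i\in N_e$ has $\sum_cy_{ic}=1$, since otherwise we could raise $\rho_i$ and her payments to all underpaid candidates by the same small amount. Delete $e$, and give each $i\in N_e$ the vector $x'_i$ with reserve $y_{ie}=\rho_i$ and payments $y_{ic}$ for $c\neq e$. All other voters keep $x_i$, so (C2) holds. The vector $x_i$ arises from $x'_i$ by lowering coordinates and adding the coordinate $e$. Hence $F(x_i)\le F(x_i')+\rho_i$ by Lemma~\ref{lem:entropy}. The total loss is at most $\mu\sum_{i\in N_e}y_{ie}<1$, so the objective increases, a contradiction. This proves (ii).

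\emph{Part (iii).} The members of the group have reserves of at least $1/D$, so $z\in W_0$ by (C3). By (C2), some member $j$ has $x_{jz}\le\frac1{6D}$. Let $x'_j$ be obtained by multiplying $x_j$ by $1-\theta$ and adding $\theta$ to coordinate $z$, where $\theta>0$ is small. Recall that $x_j$ has at most $D$ coordinates.

For $\ell<4D$ we have $h_\ell(x'_j)\ge\frac1{D+\ell}>\frac1{5D}>x'_{jz}$. A set attaining $h_\ell(x_j')$ therefore omits $z$, and $h_\ell(x'_j)\le(1-\theta)h_\ell(x_j)$. For $\ell\ge4D$, convexity gives $h_\ell(x'_j)\le(1-\theta)h_\ell(x_j)+\frac{\theta}{1+\ell}$. Thus
\[
\frac{F(x'_j)-F(x_j)}{\theta}\ \ge\ \sum_{\ell<4D}\frac1{D+\ell}-\sum_{\ell\ge4D}\Big(\frac1{1+\ell}-\frac1{D+\ell}\Big)\ \ge\ \ln5-\frac14\ >\ 1 .
\]
The payment of $j$ to $z$ grows by at most $\theta$, and her other payments do not grow. By optimality, $z$ is not underpaid by $x$. Hence $y_{iz}=x_{iz}$ for all $i\in N_z$.

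Finally, suppose that $x_{iz}>\frac13$ for some voter $i$; then $i\neq j$. Let $i$ move $\theta$ from her payment to $z$ into her reserve, obtaining $x'_i$ with $x'_{iz}\ge\frac13$. This raises $h_0$ by at most $\theta$. For $\ell\ge1$, a set $S$ that omits $z$ has $x_i'(S)/(|S|+\ell)\le\frac13\le x'_{iz}$, so some set attaining $h_\ell(x_i')$ contains $z$. Hence $h_\ell(x'_i)\le h_\ell(x_i)$, and $F(x'_i)\ge F(x_i)-\theta$. Making the changes for $i$ and $j$ together preserves (C2) and increases the objective, a contradiction.
\end{proof}

\section{From Graphs to Deviations}\label{sec:reduction}

Fix integers $L,r\ge1$ and $g\ge3$, and a rational $\lambda\in(0,1]$. We use the following constants, all computable from these four numbers:
\begin{gather*}
\delta=\frac1{L(L+1)},\qquad \Delta=(L+1)^r,\qquad \eta=\frac{\lambda\delta^2}{10\Delta},\qquad D=g+2,\qquad K=6D+2,\\
\eps=\frac{\eta}{4K},\qquad R=g\Big\lceil\frac{2g}{\eps}\Big\rceil+1,\qquad J=2\Delta RK .
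\end{gather*}
Let $Q$ be the least integer such that $Q\ge4(K+L)J/\eta$ and both $\delta Q$ and $\eta Q$ are integers. Note that $\eta\le\delta/4$, and that a ball of radius $r$ in an $L$-graph has at most $\Delta$ vertices.

\subsection{The Construction}

We give an edge with label $j$ the \emph{weight} $j\delta$. The weights at any vertex then sum to at most $\frac12$. Given an $r$-view $H$, let $H^+$ be obtained by attaching a new pendant vertex, called a \emph{twin}, to each inner vertex. The weight of the new edge is chosen so that the weights at the inner vertex sum to exactly $2-2\eta$. Every such \emph{twin edge} has weight greater than $1$.

Given $r$-views $H_1,\dots,H_g$ with roots $o_1,\dots,o_g$, we define a deviation $P(H_1,\dots,H_g)$. Its placeholders are the vertices of the disjoint union of $H_1^+,\dots,H_g^+$, a placeholder $c$, and \emph{private} placeholders, each of which occurs in only one class. There are three kinds of classes.
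\begin{itemize}
\item One class of \emph{claimants} has size $1$ and ballot $\{o_1,\dots,o_g,c\}$.
\item For each vertex $p$, there are $6DQ$ classes of \emph{supporters}. Each has size $1/Q$, and its ballot consists of $p$ and $D-1$ private placeholders.
\item For each edge $\{p,p'\}$ of weight $w$, there are $wQ$ classes of \emph{links}. Each has size $1/Q$, and its ballot consists of $p$, $p'$ and one private placeholder.
\end{itemize}

Informally, the supporters ensure that all vertices are elected. The claimants can afford $c$, provided that they pay nothing for the roots. If each link splits her money between her two endpoints, then a root receives $1-\eta$, which is just short of its cost. The private placeholders make it expensive to avoid the objection by satisfying the supporters or the links.

\subsection{When the Deviations Can Be Protected}

\begin{proposition}\label{prop:sound}
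If $\cH$ has gap $\lambda$, then the set of all deviations $P(H_1,\dots,H_g)$ with $H_1,\dots,H_g\in\cH$ is compatible with core+.
\end{proposition}

\begin{proof}
Fix an election, and take $W_0$ and $y$ from Proposition~\ref{prop:pay}. Start with $W=W_0$. As long as one of the deviations blocks $W$, choose a blocking copy $\iota$ and add $\iota(c)$ to $W$.

Consider one such step. The supporters of a vertex $p$ have mass at least $6D$ and satisfy $u_i(W_0)\le u_i(W)<D$. By Proposition~\ref{prop:pay}(iii), we have $\iota(p)\in W_0$, and nobody pays more than $\frac13$ to $\iota(p)$. It follows that each link of an edge $\{p,p'\}$ has $A_i\cap W_0=\{\iota(p),\iota(p')\}$, and each claimant has
\[
A_i\cap W=A_i\cap W_0=\{\iota(o_1),\dots,\iota(o_g)\}.
\]
In particular, $\iota(c)\notin W$, so the process terminates. After the step, the claimants have $g+1$ representatives, so they are never claimants again.

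Let $W$ be the final set. We will show that $|W|\le k$. This suffices, because every committee containing $W$ has a certificate and is not blocked.

\emph{Step 1: the savings.} Call a candidate \emph{marked} if it is the image of a vertex in one of the chosen copies, and a \emph{root} if it is the image of some $o_j$ in one of them. For distinct marked candidates $a,a'$, let $w(a,a')$ be the mass of the voters with $A_i\cap W_0=\{a,a'\}$, and put $d_a=\sum_{a'}w(a,a')$.

Let $Z$ be the set of voters counted in these masses, and let $Y$ be the set of all claimants in the chosen copies. Then $Z$ has mass $\frac12\sum_ad_a$, and $Y$ has mass at least $|W\setminus W_0|$. Since $g\ge3$, the sets $Y$ and $Z$ are disjoint. Their members pay only to marked candidates. For a marked candidate $a$, define
\[
\pi_a=\mu\sum_{i\in(Y\cup Z)\cap N_a}y_{ia},\qquad s_a=\frac{d_a}2-\pi_a .
\]
By Proposition~\ref{prop:pay}(ii), we have $|W_0|\le k-\mu|Y|-\mu|Z|+\sum_a\pi_a$. Therefore
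\begin{equation}\label{eq:count}
|W|\le k-\sum_{a\text{ marked}}s_a .
\end{equation}

A root $a$ has $d_a\ge2-2\eta$ and $\pi_a\le1$, so $s_a\ge-\eta$. Call a root \emph{tight} if $d_a<2-2\eta+\delta$, and call all other marked candidates \emph{loose}. We claim that
\begin{equation}\label{eq:loose}
s_z\ge\frac{\delta}{10}\,d_z\qquad\text{for every loose }z.
\end{equation}
If $z$ is a root, then $d_z\ge2+\frac\delta2$, and so $s_z\ge\frac{d_z}2-1\ge\frac{\delta}{8+2\delta}d_z$. If $z$ is not a root, then no member of $Y$ approves it. Hence $\pi_z\le d_z/3$ and $s_z\ge d_z/6$. Both bounds imply \eqref{eq:loose}.

\emph{Step 2: the graph.} Let $V$ be the set of tight candidates. Define a graph $G$ on $V$ by joining $a$ and $a'$ with label $j\in\{1,\dots,L\}$ whenever $j\delta\le w(a,a')<(j+1)\delta$.

Suppose that $p$ is an inner vertex in one of the chosen copies and that $a=\iota(p)$ is tight. For each edge $\{p,p'\}$, the value $w(a,\iota(p'))$ is at least the weight of that edge. These weights sum to $2-2\eta$, and $d_a$ exceeds this sum by less than $\delta$. So each $w(a,\iota(p'))$ exceeds the corresponding weight by less than $\delta$, and $w(a,a')<\delta$ for all other $a'$. The twin edge has weight greater than $1\ge(L+1)\delta$, so it receives no label. We conclude:
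\begin{itemize}
\item[$(*)$] The edges of $G$ at $\iota(p)$ are exactly the images of the labelled edges $\{p,p'\}$ for which $\iota(p')$ is tight, and they carry the same labels.
\end{itemize}
Every tight candidate is the image of some $o_j$, which is an inner vertex. Thus $(*)$ shows that $G$ is an $L$-graph, and at least $\lambda|V|$ of its vertices are bad.

\emph{Step 3: bad vertices pay for the discount.} Let $a\in V$ be bad. Choose a copy $\iota$ and one of its views $H\in\cH$ whose root is mapped to $a$. If all vertices of $H$ had tight images, then, by $(*)$ and induction on the distance from the root, the view of $a$ in $G$ would be $H$. So some vertex of $H$ has a loose image $z$. Take such a vertex closest to the root, and a shortest path to it. All earlier vertices on this path are inner and have tight images. By $(*)$, the vertex $a$ is within distance $r$ in $G$ of a tight candidate $a'$ with $w(a',z)\ge\delta$.

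For a given loose $z$, there are at most $d_z/\delta$ choices of $a'$, and at most $\Delta$ choices of $a$ for each of them. Using \eqref{eq:loose}, we obtain
\[
\lambda|V|\ \le\ \frac\Delta\delta\sum_{z\text{ loose}}d_z\ \le\ \frac{10\Delta}{\delta^2}\sum_{z\text{ loose}}s_z .
\]
Hence the loose candidates contribute at least $\eta|V|$ to the sum in \eqref{eq:count}. The tight candidates contribute at least $-\eta|V|$. Thus $|W|\le k$.
\end{proof}

\subsection{When the Deviations Cannot Be Protected}

\begin{proposition}\label{prop:complete}
Let $G$ be an $L$-graph with vertex set $V\ne\emptyset$, and let $U\subseteq V$ satisfy $|U|\ge(1-\eps)|V|$. Suppose that each $v\in U$ is assigned a tuple $(v_1,\dots,v_g)\in V^g$ that contains $v$, and that each vertex equals $v_j$ for at most $R$ pairs $(v,j)$. Let $P_v=P(H_1,\dots,H_g)$, where $H_j$ is the $r$-view of $v_j$. Then $\{(1+\eps)P_v:v\in U\}$ is not satisfiable.
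\end{proposition}

\begin{proof}
By taking disjoint copies of $G$, we may assume that $|V|\ge4/\eta$. Form a weighted graph on $V^*=V\times\mathbb Z_g\times\{0,1\}$ as follows. Place a copy of $G$ on each set $V\times\{a\}\times\{b\}$. Then join $(v,a,0)$ to $(v,a,1)$ by an edge whose weight brings the total at both ends to $2-2\eta$.

Let $U^*=U\times\mathbb Z_g\times\{0,1\}$. For each $v\in U$, fix an index $j(v)$ with $v_{j(v)}=v$. The \emph{cell} of $q=(v,a,b)\in U^*$ consists of the $g$ vertices $(v_j,\,a+j-j(v),\,b)$, one of which is $q$. Their second coordinates are distinct. Therefore the disjoint union of the graphs $H_1^+,\dots,H_g^+$ of $P_v$ embeds into the weighted graph, with weights preserved and with the roots mapped to the cell. Denote this embedding by $\iota_q$. For $q\notin U^*$, let the cell of $q$ be $\{q\}$.

We now define an election. Every element of $V^*$ is a candidate.
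\begin{itemize}
\item Each $q\in V^*$ owns $K-1=6D+1$ \emph{teams} of $Q+J$ voters, and each team has its own \emph{team candidate}. A member of the team approves the cell of $q$, the team candidate, and $D-1$ private candidates that nobody else approves.
\item Each edge of weight $w$ has $wQ+J$ voters. Each of them approves the two endpoints and one private candidate that nobody else approves.
\end{itemize}
The edge weights sum to $(1-\eta)|V^*|$, and there are at most $(L+1)|V^*|/2$ edges. By the choice of $Q$, the number of voters satisfies
\[
n\le\big((K-\eta)Q+(K+L)J\big)|V^*|\le\Big(K-\frac{3\eta}4\Big)Q|V^*| .
\]
Let $k$ be the largest integer smaller than $(K-\frac\eta4)|V^*|$. Then $k\le|C|$ and $k\ge(K-\frac\eta2)|V^*|$. Hence each voter has mass $k/n\ge(1+\eps)/Q$.

Let $W$ be a set of candidates that is not blocked by any $(1+\eps)P_v$. Call a voter \emph{spoiled} if $W$ contains one of her private candidates. An unspoiled team member has at most $g+1<D$ representatives, and an unspoiled voter of an edge has at most two. Call a team or an edge \emph{broken} if more than $J$ of its voters are spoiled. If $f$ teams and edges are broken, then $W$ contains at least $Jf$ private candidates.

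Call $q\in U^*$ \emph{intact} if no edge in the image of $\iota_q$ is broken, and no vertex in this image owns a broken team. A given vertex $(v',a',b')$ lies in the image of $\iota_q$ for at most $2\Delta R$ choices of $q=(v,a,b)$. Indeed, some $v_j$ must be within distance $r$ of $v'$, which leaves at most $\Delta R$ pairs $(v,j)$, and each pair determines $a$. So at least $|U^*|-2\Delta Rf$ vertices are intact.

Let $q=(v,a,b)$ be intact, and consider one of its teams. Suppose that the team candidate or a member of the cell of $q$ is missing from $W$. Then the unspoiled members of this team have fewer than $g+1$ representatives, and $Q$ of them can serve as claimants, with $c$ mapped to the team candidate. Every vertex in the image of $\iota_q$ owns at least $6D$ other teams, which supply $6DQ$ unspoiled supporters, one for each class. Every edge in the image supplies $wQ$ unspoiled links. Mapping the private placeholders to the private candidates of these voters, we obtain a blocking copy of $(1+\eps)P_v$, a contradiction.

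Thus $W$ contains every intact $q$ together with its $K-1$ team candidates. Since $J=2\Delta RK$, we get
\[
|W|\ \ge\ K\big(|U^*|-2\Delta Rf\big)+Jf\ =\ K|U^*|\ \ge\ \Big(K-\frac\eta4\Big)|V^*|\ >\ k .
\]
So every committee is blocked.
\end{proof}

\section{Undecidability and Incompatibility}\label{sec:proofs}

We are now ready to prove the main results. Note that a set that is blocked by $(1+\eps)P$ is also blocked by $\alpha P$ for every $\alpha\le1+\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a Turing machine $M$, compute $L$, $r$, $\cH$ and $\lambda$ as in Lemma~\ref{lem:graphs}. Set $g=\max\{3,|\cH|\}$, and compute the finite list of all deviations $P(H_1,\dots,H_g)$ with $H_1,\dots,H_g\in\cH$. If $M$ does not halt, then, by Proposition~\ref{prop:sound}, every deviation on the list is compatible with core+, and hence with $\cX$.

Suppose that $M$ halts. Take an $L$-graph with vertex set $V\neq\emptyset$ in which at most $\eps|V|/2$ vertices are bad. Call a view in $\cH$ \emph{frequent} if at least $\eps|V|/(2g)$ vertices have it, and let $U$ be the set of vertices with a frequent view. Since $|\cH|\le g$, we have $|U|\ge(1-\eps)|V|$. Let $H_1,\dots,H_g$ be a list of the frequent views in which each of them appears at least once.

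For each $j$, choose a map $\varphi_j$ from $U$ to the set of vertices with view $H_j$ that takes each value at most $\lceil2g/\eps\rceil$ times. For $v\in U$, start with the tuple $(\varphi_1(v),\dots,\varphi_g(v))$, and replace one entry that has the same view as $v$ by $v$ itself. These tuples satisfy the assumptions of Proposition~\ref{prop:complete}, and all deviations $P_v$ are equal to $P=P(H_1,\dots,H_g)$. Hence neither $(1+\eps)P$ nor $P$ is satisfiable.

Thus $M$ halts if and only if some deviation on our list is incompatible with $\cX$, which proves (i). Moreover, if $M$ does not halt, then every deviation on the list has price at most its total size $\sum_tb_t$. If $M$ halts, then one of them has price at least $(1+\eps)\sum_tb_t$. Since $\eps$ is computable from $M$, this proves (iii).

For (ii), set $g=3$ and consider $\{P(H,H,H):H\in\cH\}$. All ballots have at most $D=5$ elements. If $M$ does not halt, this set is compatible with core+ by Proposition~\ref{prop:sound}. If $M$ halts, take a graph in which at most an $\eps$ fraction of the vertices are bad. Proposition~\ref{prop:complete}, applied to the good vertices and the tuples $(v,v,v)$, shows that the set is not satisfiable.
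\end{proof}

The next proof does not use Theorem~\ref{thm:AL}.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $L=3$, $r=2$, $g=3$ and $\lambda=\frac12$. Let $G$ be the cycle of length four with labels $1,2,1,3$. Its vertices have two different views: a view $H$ whose root has labels $\{1,2\}$, and a view $H'$ whose root has labels $\{1,3\}$.

In any $L$-graph, if a vertex has view $H$, then its neighbour along label $1$ has labels $\{1,3\}$, and so does not have view $H$. Since the edges with label $1$ form a matching, $\{H\}$ has gap $\frac12$. By symmetry, so does $\{H'\}$. By Proposition~\ref{prop:sound}, each of $P=P(H,H,H)$ and $P'=P(H',H',H')$ is compatible with core+. By Proposition~\ref{prop:complete}, applied to all vertices of $G$ and the tuples $(v,v,v)$, the set $\{P,P'\}$ is not satisfiable.
\end{proof}

\begin{corollary}
Some satisfiable axiom is strictly stronger than core+. No satisfiable axiom implies all satisfiable axioms, or even all satisfiable axioms that strengthen core+.
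\end{corollary}

\begin{proof}
Add $P$ and $P'$ from Theorem~\ref{thm:two} to core+, one at a time. The two resulting axioms are satisfiable, but their conjunction is not, so no satisfiable axiom implies both. If the first were equivalent to core+, then the second would imply both.
\end{proof}

\begin{corollary}
No computable function of a deviation bounds the size of a smallest election witnessing that it is not satisfiable. If ZFC is consistent, then there is a satisfiable deviation whose satisfiability cannot be proved in ZFC.
\end{corollary}

\begin{proof}
Whether a given election is a witness can be checked by exhaustive search. A computable bound would therefore contradict Theorem~\ref{thm:main}(i). ZFC can verify any witness, so, if it is consistent, it proves satisfiability only for satisfiable deviations. If it did so for all of them, we could decide satisfiability by searching for a proof and for a witness in parallel.
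\end{proof}

\section{Related Work}

Aziz et al.\ \cite{JR} defined JR, EJR and the core of a committee election, and described the first two as stability against restricted deviations. Our definition takes that description as its starting point and treats the size of the coalition as a parameter. Later satisfiable axioms include PJR \cite{PJR}, FJR \cite{FJR}, EJR+ \cite{BP}, and versions based on the Droop quota \cite{CE}. Some of these, such as PJR, refer to information other than the voters' utilities, and we do not claim that deviations express every axiom in the literature.

The closest result is the existence theorem for core+ \cite{BGP}, on whose method Section~\ref{sec:pay} is based. As noted there, core+ is equivalent to the frugal Lindahl priceability of G\"olz and Yaghoubizade \cite{GY}. The idea that voters who share popular candidates should keep money for candidates of their own, which motivates our claimants, appears in the work of Peters and Skowron \cite{PS}.

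Dong and Peters \cite{DP} also treat proportionality notions as objects of study, and characterize PJR+ and EJR+ by desirable properties. Their results identify strongest notions within particular classes, whereas we impose only satisfiability. Ai and Tao \cite{AT} study the complexity of deciding whether a given election admits a committee with strong or average justified representation. There the axiom is fixed and the election is the input, while for us the axiom is the input. Computer-aided proofs have been effective in this area, for example for impossibility theorems \cite{P18} and for the core with few seats or candidates \cite{P25}. Theorem~\ref{thm:main} shows that no such method can settle every existence question about deviations.

Undecidability is known for inequalities between subgraph densities, in both dense graphs \cite{HN} and sparse graphs \cite{Cs}. We use the stronger form with a computable gap \cite{AL1,AL2}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}. The gap lets us fix the discount $\eta$ and the number $J$ of spare voters without knowing the graph. We are not aware of an earlier undecidability result for proportionality axioms.

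\section{Conclusions}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Requirement & Satisfiable in all elections? & Source\\
\midrule
JR, EJR & yes & \cite{JR}\\
Core, core+ & yes & \cite{BGP}\\
A given deviation & undecidable & Theorem~\ref{thm:main}\\
Core+ and a given deviation & undecidable & Theorem~\ref{thm:main}\\
All satisfiable deviations together & no & Theorem~\ref{thm:two}\\
\bottomrule
\end{tabular}
\caption{Satisfiability of representation guarantees.}
\end{table}

The sequence of satisfiable axioms that began with JR continues past core+, but it has no strongest member, and no algorithm recognizes the deviations that can be added to it. A choice among axioms beyond the core must therefore rest on more than satisfiability.

Several questions remain open. The precision in Theorem~\ref{thm:main}(iii) depends on the input, so our proof does not rule out an algorithm that approximates prices within a fixed factor. We also do not know whether the problem stays undecidable for a single deviation with short ballots, or on restricted domains such as interval preferences. Finally, it would be interesting to find small and natural deviations that behave like those in Theorem~\ref{thm:two}.

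\end{document}
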